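# Distributed Weighted Least-squares Estimation from Relative Vector Measurements: An Exact Noise Condition for Convergence on All Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns the distributed weighted least-squares (WLS) algorithm of Marelli and Fu, a form of Gaussian Belief Propagation (BP), on networks with self and edge measurements. Yang, Zhang and Fu proved that for scalar variables one self measurement ensures convergence on every connected graph, and conjectured that vector variables behave similarly. We settle this question for connected networks with relative measurements $x_i-x_j$ and at least one directly measured node. Let the noise covariances be arbitrary positive multiples of matrices from a set $\mathcal S$. The algorithm converges to the WLS estimate on all such networks if and only if $R_1R_2^{-1}R_3+R_3R_2^{-1}R_1\succeq0$ for all $R_1,R_2,R_3\in\mathcal S$. Otherwise it diverges on a network with 16 nodes, so the conjecture is false in general. Convergence is guaranteed whenever all covariances have condition number at most 3, and 3 is best possible in every dimension above one. This guarantee extends to edge measurements with scaled orthogonal coefficient matrices, which covers the scalar case. For condition numbers below 3 we also bound the convergence rate.

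## 1 Introduction

In sensor localisation, formation control and related tasks, each node of a network must estimate its own state from local measurements and from messages sent by its neighbours. The state is usually a vector. Most measurements are relative, their errors depend on direction, and very few nodes have an absolute reference [1].

We study the distributed WLS algorithm of Marelli and Fu [2], which is exact after finitely many iterations on an acyclic graph. Yang, Zhang and Fu [3] identified it with Gaussian BP [4]. Using [5, 6], they proved that for scalar variables it converges geometrically on every connected graph with at least one self measurement [3, Theorem 2]. Their theorem restricts neither the degrees nor the signal-to-noise ratios. They left the vector case as a conjecture. *Our aim is to determine when a guarantee of this kind holds for vector variables.*

Several results on vector Gaussian BP are available. With a prior at every node, Du et al. [7, 8] reduce convergence to the stability of a limiting matrix and verify it for graphs with one cycle. Sui et al. [9] give accuracy bounds that require full self measurements at all nodes and weak coupling. The closest work is that of Marelli et al. [10]. They assume that at each node the information from any one edge is dominated by that from the other measurements, and they give a node-by-node norm test on the limiting messages. Block versions of walk-summability are studied in [11] and, together with the block covariance equations, by Watanabe [12]. These conditions involve the graph or the strengths of the measurements. Ours involves only the shapes of the noise ellipsoids.

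We assume that all variables have the same dimension, that the coefficient matrices of the edge measurements are invertible, and that every self measurement has full column rank. One self measurement is enough. The contributions are the following.

- We introduce a condition on triples of positive definite matrices, called compatibility. We prove geometric convergence on every connected graph when the information matrices of the measurements lie in a compatible set that is preserved along the edges. This contains the convergence statement for cyclic graphs in [3, Theorem 2].
- For relative measurements, we show that compatibility is also necessary for convergence on all networks. Suitable multiples of any three incompatible covariances cause divergence on a fixed graph with 16 nodes.
- For scaled orthogonal coefficient matrices, we obtain the sharp threshold 3 on the condition numbers, and a rate bound below this threshold.

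## 2 Problem Formulation

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a simple undirected graph with $n$ nodes, and let $\mathcal N_i$ be the neighbour set of node $i$. Node $i$ has an unknown state $x_i\in\mathbb R^m$. The self and edge measurements are
$$z_i=A_ix_i+v_i,\qquad z_e=B_{ij}x_i+B_{ji}x_j+v_e,\quad e=(i,j).$$
The noises are independent, zero-mean and Gaussian, with covariances $R_i,R_e\succ0$. We take $A_i=0$ if node $i$ has no self measurement. Put
$$W_i=A_i^TR_i^{-1}A_i,\qquad \Gamma_{ij}=B_{ij}^TR_e^{-1}B_{ij}.$$
Given the stacked measurement vector $z$, the WLS estimate $x^\star$ solves $\Psi x^\star=\alpha$, where
$$\Psi_{ii}=W_i+\sum_{j\in\mathcal N_i}\Gamma_{ij},\qquad \Psi_{ij}=B_{ij}^TR_e^{-1}B_{ji},\qquad \alpha_i=A_i^TR_i^{-1}z_i+\sum_{j\in\mathcal N_i}B_{ij}^TR_e^{-1}z_e,$$
and the remaining blocks of $\Psi$ are zero.

**Assumption 1.** $\mathcal G$ is connected, and every $B_{ij}$ is square and invertible.

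**Assumption 2.** Every $W_i$ is zero or positive definite, and at least one is positive definite. A node with $W_i\succ0$ is called an *anchor*.

Define $T_{ij}=-B_{ij}^{-1}B_{ji}$. Then
$$T_{ji}=T_{ij}^{-1},\qquad \Psi_{ij}=-\Gamma_{ij}T_{ij},\qquad \Gamma_{ji}=T_{ij}^T\Gamma_{ij}T_{ij}.\tag{1}$$
If $x^T\Psi x=0$, then $x_i=0$ at the anchors and $x_i=T_{ij}x_j$ on all edges, so $x=0$. Hence $\Psi\succ0$.

**Definition 1.** A triple $(X,Y,Z)$ of positive definite matrices is *compatible* if
$$XY^{-1}Z+ZY^{-1}X\succeq0.$$
A set of positive definite matrices is *compatible* if all triples of its members are.

**Assumption 3.** Some compatible set $\mathcal K$ contains all $\Gamma_{ij}$ and all nonzero $W_i$, and satisfies $T_{ij}^T\mathcal KT_{ij}\subset\mathcal K$ for all $i$ and all $j\in\mathcal N_i$.

Let $\mathcal K_\kappa$ be the set of positive definite $m\times m$ matrices with condition number $\lambda_{\max}/\lambda_{\min}\le\kappa$.

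**Definition 2.** Let Assumptions 1 and 2 hold. The network is a *relative network* if $B_{ij}=-B_{ji}=\pm I$ on every edge and $A_i=I$ at every anchor. It is a *$\kappa$-network* if $B_{ij}=\beta_{ij}O_{ij}$ with $\beta_{ij}>0$ and $O_{ij}$ orthogonal, and all $R_e$ and all nonzero $W_i$ belong to $\mathcal K_\kappa$.

**Remark 1.** In a $\kappa$-network each sensor may have its own gain and coordinate frame. The bound $\kappa$ applies to each matrix separately, so different noise levels may differ by any factor. Every scalar network with nonzero edge coefficients, as considered in [3], is a $1$-network.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, $\rho(\cdot)$ for the spectral radius, and $X[a]=a^*Xa$. For $X\succ0$ and $Y\succeq0$, the parallel sum [13] is
$$X:Y=X-X(X+Y)^{-1}X=X(X+Y)^{-1}Y.$$
It is continuous and nondecreasing in $Y$, and it lies between $0$ and $X$. It equals $(X^{-1}+Y^{-1})^{-1}$ when $Y\succ0$.

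## 3 Main Results

We first recall the algorithm and derive its error dynamics. We then prove three lemmas on compatibility and combine them in the main theorem.

### Distributed WLS Algorithm

The following is Algorithm 1 of [3], with its initialisation absorbed into the step $t=0$.

> **Algorithm 1.** Set $\Sigma_{i\to j}(-1)=0$ and $x_{i\to j}(-1)=0$. For $t=0,1,\dots$, node $i$ computes
> $$\hat\Psi_i(t)=\Psi_{ii}-\sum_{l\in\mathcal N_i}\Psi_{il}\Sigma_{l\to i}(t-1)\Psi_{li},$$
> $$\hat x_i(t)=\hat\Psi_i(t)^{-1}\Big(\alpha_i-\sum_{l\in\mathcal N_i}\Psi_{il}x_{l\to i}(t-1)\Big),$$
> and sends to each $j\in\mathcal N_i$
> $$\Sigma_{i\to j}(t)=\Big(\Psi_{ii}-\sum_{l\in\mathcal N_i\setminus j}\Psi_{il}\Sigma_{l\to i}(t-1)\Psi_{li}\Big)^{-1},$$
> $$x_{i\to j}(t)=\Sigma_{i\to j}(t)\Big(\alpha_i-\sum_{l\in\mathcal N_i\setminus j}\Psi_{il}x_{l\to i}(t-1)\Big).$$

### Gaussian BP Form of the Error

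For $t\ge0$, define
$$P_{j\to i}(t)=\Gamma_{ij}-\Psi_{ij}\Sigma_{j\to i}(t-1)\Psi_{ji},\qquad C_{i\to j}(t)=W_i+\sum_{l\in\mathcal N_i\setminus j}P_{l\to i}(t),$$
$$y_{j\to i}(t)=\Psi_{ij}\big(x_j^\star+\Sigma_{j\to i}(t-1)\Psi_{ji}x_i^\star-x_{j\to i}(t-1)\big).$$
The $P_{j\to i}(t)$ are the information matrices of the BP messages. The *core* of $\mathcal G$ is the graph left after repeatedly deleting leaves that are not anchors. It is connected and contains all anchors.

The next lemma adapts known arguments to our assumptions. Monotonicity of the information matrices is used in [7, 10], and the averaging form (3) is familiar from consensus propagation [14].

**Lemma 1.** *Under Assumptions 1 and 2, Algorithm 1 is well defined and has the following properties.*

*(i) $P_{i\to j}(0)=\Gamma_{ji}$ and*
$$P_{i\to j}(t+1)=T_{ij}^T\big(\Gamma_{ij}:C_{i\to j}(t)\big)T_{ij}.\tag{2}$$
*The matrices $P_{i\to j}(t)$ and $C_{i\to j}(t)$ decrease to limits $P_{i\to j}$ and $C_{i\to j}$, which are positive definite on core edges.*

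*(ii) On the core put $a_{j\to i}(t)=P_{j\to i}(t)^{-1}y_{j\to i}(t)$. For $t\ge n$, with sums over core neighbours,*
$$a_{i\to j}(t+1)=T_{ji}\,C_{i\to j}(t)^{-1}\sum_{l\ne j}P_{l\to i}(t)\,a_{l\to i}(t),\tag{3}$$
$$\hat x_i(t)-x_i^\star=\hat\Psi_i(t)^{-1}\sum_{l}P_{l\to i}(t)\,a_{l\to i}(t).\tag{4}$$
*If $\mathcal G$ is its own core, these hold for all $t\ge0$, and $a_{j\to i}(0)=-T_{ij}x_j^\star$.*

*(iii) Write (3) as $a(t+1)=Q(t)a(t)$ and let $Q=\lim Q(t)$, with $\rho(Q)=0$ if the core has no edge. Then $|\hat x_i(t)-x_i^\star|=O(r^t)$ for every $r>\rho(Q)$ and every $i\in\mathcal V$.*

**Proof.** By definition,
$$\Sigma_{i\to j}(t)=(\Gamma_{ij}+C_{i\to j}(t))^{-1},\qquad \hat\Psi_i(t)=W_i+\sum_{l\in\mathcal N_i}P_{l\to i}(t).$$
Induction using (1) shows that these inverses exist, that (2) holds, and that $P_{i\to j}(t)\succeq0$. Since $P_{i\to j}(1)\preceq P_{i\to j}(0)$ and (2) is monotone, the sequences decrease. Their limits satisfy (2) by continuity.

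Consider a walk $i_0,i_1,\dots$ that starts at an anchor and never reverses its last step. Then $C_{i_0\to i_1}\succ0$, hence $P_{i_0\to i_1}\succ0$, hence $C_{i_1\to i_2}\succ0$, and so on. Every node is an anchor or is reached by such a walk. Therefore $\hat\Psi_i(t)$ decreases to a positive definite limit.

Every directed core edge $i\to j$ lies on such a walk. To see this, remove $(i,j)$ from the core and let $\mathcal H$ be the component of $i$. If $\mathcal H$ contains an anchor, follow a path in $\mathcal H$ from it to $i$ and then step to $j$. Otherwise $j\notin\mathcal H$, node $i$ has a neighbour in $\mathcal H$, and all other nodes of $\mathcal H$ have at least two. Thus $\mathcal H$ contains a cycle. Follow a path from an anchor to $j$, cross to $i$, take a shortest path to the cycle, go round it, and return through $i$ to $j$. This proves (i).

For any $\mathcal J\subset\mathcal N_i$, the equation $\Psi x^\star=\alpha$ gives
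$$\alpha_i-\sum_{l\in\mathcal J}\Psi_{il}x_{l\to i}(t-1)=\Big(\Psi_{ii}-\sum_{l\in\mathcal J}\Psi_{il}\Sigma_{l\to i}(t-1)\Psi_{li}\Big)x_i^\star+\sum_{l\in\mathcal N_i\setminus\mathcal J}\Psi_{il}x_l^\star+\sum_{l\in\mathcal J}y_{l\to i}(t).$$
The choices $\mathcal J=\mathcal N_i$ and $\mathcal J=\mathcal N_i\setminus j$ yield
$$\hat x_i(t)-x_i^\star=\hat\Psi_i(t)^{-1}\sum_{l\in\mathcal N_i}y_{l\to i}(t),\qquad y_{i\to j}(t+1)=T_{ij}^T\Gamma_{ij}\Sigma_{i\to j}(t)\sum_{l\in\mathcal N_i\setminus j}y_{l\to i}(t).\tag{5}$$
Let $j$ be the $k$th deleted leaf and $i$ its neighbour at the time of deletion. Induction on $k$, using (2) and (5), gives $P_{j\to i}(t)=0$ and $y_{j\to i}(t)=0$ for $t\ge k$. Part (ii) now follows from (1), (2) and (5). For the same pair, these equations give
$$\hat x_j(t+1)-x_j^\star=T_{ji}\big(\hat x_i(t)-x_i^\star\big),\qquad t\ge n.\tag{6}$$

Finally, choose an induced norm in which $Q$ has norm below $r$. The same is true of $Q(t)$ for large $t$, so $a(t)=O(r^t)$. Part (iii) follows from (4) and (6). ∎

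### Convergence Properties

Call a set of positive definite matrices *saturated* if it contains all sums, parallel sums, positive multiples and positive definite limits of its members. Let $\bar{\mathcal K}$ be the smallest saturated set containing $\mathcal K$. For $\kappa\ge1$ put
$$\phi=\arcsin\frac{\kappa-1}{\kappa+1}.$$
Parts (iii) and (iv) below use the classical turning angle of a positive definite matrix, which Gustafson [15] applied to operator products.

**Lemma 2.**

*(i) Compatibility of a triple is preserved by permutations, by positive scalings, and by inverting all three matrices.*

*(ii) If $\mathcal K$ is compatible, so is $\bar{\mathcal K}$. If $T$ is invertible and $T^T\mathcal KT\subset\mathcal K$, then $T^T\bar{\mathcal K}T\subset\bar{\mathcal K}$.*

*(iii) $\mathcal K_\kappa$ is saturated. For $\kappa\le3$ it is compatible, and all $X,Y,Z\in\mathcal K_\kappa$ and $f\in\mathbb R^m$ satisfy*
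$$f^TY^{-1}ZX^{-1}f\ge\cos(3\phi)\,|Y^{-1}f|\,|ZX^{-1}f|.\tag{7}$$

*(iv) If $R\succ0$ has condition number $\kappa>3$, then $\{O^TRO: O\text{ a rotation}\}$ is not compatible.*

**Proof.** (i) Having a positive semidefinite symmetric part is preserved by transposition, inversion and congruence. Starting from $XY^{-1}Z$, these operations produce $ZY^{-1}X$, $Z^{-1}YX^{-1}$ and $X(Z^{-1}YX^{-1})X=XZ^{-1}Y$. The first and third generate all permutations, and the second gives inversion. Scaling is immediate.

(ii) Fix $Y$ and $Z$. The set of $X$ for which $(X,Y,Z)$ is compatible is closed under sums, positive multiples and positive definite limits. By (i), the set of their inverses is also closed under sums. Hence the set of such $X$ is saturated. By symmetry, we may enlarge the range of each of the three arguments in turn from $\mathcal K$ to $\bar{\mathcal K}$. For the second claim, $\{X\succ0:T^TXT\in\bar{\mathcal K}\}$ is saturated and contains $\mathcal K$.

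(iii) The set $\mathcal K_\kappa$ is closed under sums, inverses, positive multiples and positive definite limits, so it is saturated. Each member is a multiple of some $I+E$ with $\|E\|\le\sin\phi$, so it turns every vector by at most $\phi$. The angle between $Y^{-1}f$ and $ZX^{-1}f$ is therefore at most $3\phi$. For $\kappa\le3$ we have $3\phi\le\pi/2$, which gives (7) and compatibility.

(iv) On a plane spanned by extreme eigenvectors, $R$ is a multiple of $\mathrm{diag}(1,\kappa)$. There $R$ turns $(\sqrt\kappa,1)$ anticlockwise by exactly $\phi$, and $R^{-1}$ does the same to $(1,-\sqrt\kappa)$. Conjugation by a rotation of the plane moves these directions to any prescribed one. Given $f\ne0$ in the plane, we can thus choose rotated copies $R_3,R_2,R_1$ in turn so that $R_1R_2^{-1}R_3$ turns $f$ by $3\phi\in(\pi/2,3\pi/2)$. Then $f^TR_1R_2^{-1}R_3f<0$. ∎

The key step is an inequality at a single node. Given $P_1,\dots,P_k\succ0$ with $k\ge2$ and sum $P$, define symmetric block matrices $\Pi=\mathrm{diag}\{\Pi_l\}$, $F$, $L$ and $K$ by
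$$\Pi_l=P_l:(P-P_l),\qquad F_{ll}=0,\qquad F_{lj}=P_lP^{-1}P_j\ \ (l\ne j),\qquad L=\Pi-F,\qquad K=\Pi+F.\tag{8}$$
For $a=\mathrm{col}\{a_1,\dots,a_k\}$, completing the square gives
$$L[a]=\min_x\sum_lP_l[a_l-x].\tag{9}$$
In the electrical analogy of [1], $L$ describes a star of matrix conductances after its centre has been eliminated. The matrix $K$ is its signless counterpart, and it need not be positive semidefinite.

**Lemma 3.**

*(i) Suppose $P_1,\dots,P_k$ lie in a saturated compatible set. Then $L\succeq0$ and $K\succeq0$. A null vector of either matrix that has one zero block is zero.*

*(ii) Suppose they lie in $\mathcal K_\kappa$ with $\kappa<3$. Then there are signs $\sigma_l=\pm1$ such that, with $\sigma a=\mathrm{col}\{\sigma_la_l\}$,*
$$K[a]\ge\gamma\,L[\sigma a]\quad\text{for all }a,\qquad \gamma=\frac{\cos3\phi}{2\kappa+\cos3\phi}.$$

*(iii) If $k=3$ and $(P_1,P_2,P_3)$ is not compatible, then $K$ has a negative eigenvalue.*

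**Proof.** It suffices to consider real vectors. The statements about $L$ in (i) follow from (9). For $k=2$ we have
$$L[a]=(P_1:P_2)[a_1-a_2],\qquad K[a]=(P_1:P_2)[a_1+a_2],$$
so (i) and (ii) hold, with $\sigma=(1,-1)$.

For $k\ge3$ we use induction. Replace the first two entries by the single matrix $P_1+P_2$ and the vector $a_{12}=(P_1+P_2)^{-1}(P_1a_1+P_2a_2)$. Mark the quantities of the shorter list by primes. Put
$$N=P_1:P_2,\qquad Z=P-P_1-P_2,\qquad \Delta=a_1-a_2,\qquad f=F_{12}a_2.$$
Since $P_1[a_1-x]+P_2[a_2-x]=(P_1+P_2)[a_{12}-x]+N[\Delta]$, formula (9) gives
$$L[a]=L'[a']+N[\Delta].\tag{10}$$
Moreover $K=L+2F$ and $F[a]=F'[a']+2a_1^Tf$. Using $a_1=\Delta+F_{12}^{-1}f$ and $F_{12}^{-1}=N^{-1}+P_2^{-1}ZP_1^{-1}$, we obtain
$$K[a]=K'[a']+G,\tag{11}$$
where
$$G=N[\Delta]+4a_1^Tf=N[\Delta+2N^{-1}f]+4f^TP_2^{-1}ZP_1^{-1}f.\tag{12}$$

(i) Both $Z$ and $P_1+P_2$ belong to the saturated set. Lemma 2(i) gives $G\ge0$, so $K\succeq0$ by induction.

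Suppose that $K[a]=0$ and some block of $a$ is zero. Number the entries so that this block is $a_k$. Then $K'[a']=G=0$, and $a'=0$ by induction. Thus $a_l=0$ for $l\ge3$, and $y=P_1a_1$ equals $-P_2a_2$. The first expression in (12) becomes
$$0=G=(P_1^{-1}+P_2^{-1}-4P^{-1})[y].$$
Because $P_1^{-1}+P_2^{-1}\succeq4(P_1+P_2)^{-1}\succ4P^{-1}$, we get $y=0$ and hence $a=0$.

(ii) Number the entries so that $P_1$ and $P_2$ have the smallest norms. Then $\|P_1+P_2\|\le2\|Z\|$. From $N^{-1}=P_2^{-1}(P_1+P_2)P_1^{-1}$ we get
$$N^{-1}[f]\le2\|Z\|\,|P_1^{-1}f|\,|P_2^{-1}f|.$$
Since $\lambda_{\min}(Z)\ge\|Z\|/\kappa$, inequality (7) gives $f^TP_2^{-1}ZP_1^{-1}f\ge\eta N^{-1}[f]$ with $\eta=\cos(3\phi)/(2\kappa)$. Minimising over $f$,
$$G\ge N[\Delta]+4\Delta^Tf+4(1+\eta)N^{-1}[f]\ge\frac{\eta}{1+\eta}N[\Delta]=\gamma N[\Delta].$$
Take signs for the shorter list by induction, and give entries 1 and 2 the sign of the merged entry. The claim follows from (10) and (11).

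(iii) By Lemma 2(i), there is $f$ with $f^TP_2^{-1}P_3P_1^{-1}f<0$. Set $a_2=F_{12}^{-1}f$, $a_1=a_2-2N^{-1}f$ and $a_3=-a_{12}$. Then $K'[a']=0$ and $G<0$. ∎

We next show that a single incompatible triple can destabilise the algorithm. We say that Algorithm 1 *diverges* on a network if $\limsup_t|\hat x(t)|^{1/t}>1$ for all $z$ outside a proper linear subspace, and hence with probability one. The proof uses an indefinite Lyapunov function, as in Chetaev's instability method [16].

**Lemma 4.** *Suppose $(R_1,R_2,R_3)$ is not compatible. Then Algorithm 1 diverges on a relative network with 16 nodes and one anchor whose covariances are positive multiples of $R_1,R_2,R_3$.*

**Proof.** *Step 1: the network.* Form the matrices (8) for the list $R_1^{-1},R_2^{-1},R_3^{-1},\delta R_1^{-1}$ with $\delta>0$, and delete their last block row and column. In this proof, $\Pi,F,L,K$ denote the resulting $3m\times3m$ matrices. By (9), $L\succ0$. By Lemmas 2(i) and 3(iii) and continuity, $K$ has a negative eigenvalue for all small $\delta$. Also, $\det K$ is a nonzero rational function of $\delta$, because $K\to\mathrm{diag}\{R_k^{-1}\}$ as $\delta\to\infty$. We can therefore fix $\delta$ and $g=\mathrm{col}\{g_1,g_2,g_3\}$ so that $K$ is invertible and $K[g]<0$.

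Let $0<\epsilon\le1$. The network has one anchor $o$, with covariance $R_1/(\epsilon\delta)$. For each $k=1,2,3$ it has two nodes $h_k,h_k'$ and three *middle nodes*, each joined to both $h_k$ and $h_k'$. These six edges have covariance $R_1$. Finally, $o$ is joined to $h_k$ by an edge with covariance $R_k/\epsilon$. The graph is its own core, and all $T_{ij}$ equal $I$.

Let $z$ be the noise-free measurements of the state with $x_{h_k}=-g_k$, $x_{h'_k}=g_k$ and all other blocks zero. This state is then $x^\star$. By symmetry, the three middle nodes with the same $k$ carry identical messages. Below, $O(\cdot)$ is uniform in $\epsilon$ and in time, and $\tau=\epsilon+2^{-s}$.

*Step 2: the information matrices.* Let $U_k(t)$ be the matrix $P_{l\to h_k}(t)$ for a middle node $l$. For $t=0,1,2,3$, its inverse is $R_1$, $2R_1$, $\tfrac52R_1$, $3R_1$, respectively. Four applications of (2) give
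$$U_k(t+4)^{-1}=3R_1+\tfrac12\big(2U_k(t)+P_{o\to h_k}(t)\big)^{-1}.$$
Hence $R_1\preceq U_k(t)^{-1}\preceq4R_1$ for all $t$. Since $0\preceq P_{o\to h_k}(t)\preceq\epsilon R_k^{-1}$,
$$U_k(t+4)^{-1}-4R_1=\tfrac14\big(U_k(t)^{-1}-4R_1\big)+O(\epsilon).$$
Together with (2) on the edges at $o$, this shows that for all $s,t\ge0$,
$$U_k(2s+1)^{-1}=4R_1+O(\tau),\quad P_{h_k\to o}(t)=\epsilon R_k^{-1}+O(\epsilon^2),\quad P_{o\to h_k}(t+1)=\epsilon\Pi_k+O(\epsilon^2).\tag{13}$$

*Step 3: the errors.* Put $p_k(s)=a_{h_k\to o}(2s)$ and $q_k(s)=a_{o\to h_k}(2s+1)$, and stack these over $k$. By (3) and (13),
$$q(s)=\big(\Pi^{-1}F+O(\epsilon)\big)p(s).$$
At time $2s+1$, the error sent to $h_k$ by each middle node equals $p_k(s+1)$. At time $2s+2$, node $h_k$ sends back
$$p_k(s+1)+(2U_k+P_{o\to h_k})^{-1}P_{o\to h_k}\big(q_k(s)-p_k(s+1)\big),$$
with the matrices evaluated at time $2s+1$. This vector travels unchanged to $h'_k$ and back, and becomes $p_k(s+3)$. Thus, with $M=\mathrm{diag}\{2R_1,2R_1,2R_1\}$,
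$$p(s+3)=p(s+1)+\epsilon\big(MF+O(\tau)\big)p(s)-\epsilon\big(M\Pi+O(\tau)\big)p(s+1).\tag{14}$$
The initial errors $a_{j\to i}(0)=-x_j^\star$ give $p(0)=g$, $p(1)=-g$ and $p(2)=g$.

*Step 4: growth.* Define
$$u(s)=p(s+2)-p(s+1),\qquad \bar u(s)=p(s+2)+p(s+1),\qquad w(s)=p(s+2)-p(s),$$
and $\zeta=\mathrm{col}\{u,\bar u,w\}$. An omitted argument means $s$. Equation (14) becomes
$$w(s+1)=\tfrac\epsilon2M(Ku-L\bar u-2Fw)+O(\epsilon\tau|\zeta|),$$
$$u(s+1)=w(s+1)-u,\qquad \bar u(s+1)=w(s+1)+\bar u.$$
Applying this twice and using $\epsilon\le\tau$, we find $w(s+2)=O(\epsilon|\zeta|)$ and
$$u(s+2)=u-\epsilon MKu+O(\epsilon\tau|\zeta|+\epsilon|w|),\qquad \bar u(s+2)=\bar u-\epsilon ML\bar u+O(\epsilon\tau|\zeta|+\epsilon|w|).$$
Let $V=-K[u]-L[\bar u]-|w|^2$. For some constant $c_1$,
$$V(s+2)-V(s)\ge2\epsilon\big(M[Ku]+M[L\bar u]\big)+|w|^2-c_1\epsilon\big(\tau|\zeta|^2+|w||\zeta|\big).$$
The matrices $K$ and $L$ are invertible, and $c_1\epsilon|w||\zeta|\le\frac12|w|^2+\frac12c_1^2\epsilon^2|\zeta|^2$. Hence there are $c_2>0$ and $s_0$, independent of $\epsilon$, such that
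$$V(s+2)-V(s)\ge c_2\epsilon|\zeta(s)|^2$$
for all $s\ge s_0$ and all small $\epsilon$. For fixed $s$, (14) gives $p(s)\to(-1)^sg$ as $\epsilon\to0$. So $V(s_0)\to-4K[g]>0$, and $V(s_0)>0$ for small $\epsilon$. Since $V\le c_3|\zeta|^2$ for a constant $c_3$, it follows that
$$V(s_0+2l)\ge(1+c_2\epsilon/c_3)^l\,V(s_0),\qquad l\ge0.$$
Consequently $\limsup_s|p(s)|^{1/s}>1$.

*Step 5: the estimates.* By (4) and (13),
$$\hat x_{h_k}(2s+1)-x_{h_k}^\star=p_k(s+1)+O\big(\epsilon|p(s)|+\epsilon|p(s+1)|\big).$$
For small $\epsilon$ this gives $|p(s+1)|\le2|\hat x(2s+1)-x^\star|+\frac12|p(s)|$. If $\limsup_t|\hat x(t)|^{1/t}\le1$, the same would hold for $p$, contradicting Step 4. Finally, $\hat x(t)$ is linear in $z$. The vectors $z$ with $\limsup_t|\hat x(t)|^{1/t}\le1$ therefore form a subspace, and we have shown that it is proper. ∎

To state the rate bound, define for each core edge $e=(i,j)$
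$$\tilde R_e=R_e+B_{ij}C_{i\to j}^{-1}B_{ij}^T+B_{ji}C_{j\to i}^{-1}B_{ji}^T.\tag{15}$$
On the core of a cyclic $\kappa$-network, put
$$\pi_e=\|\tilde R_e\|^{-1},\qquad w_i=\lambda_{\min}(W_i),\qquad d_i=w_i+\sum_j\pi_e\beta_{ij}^2,\qquad D=\mathrm{diag}\{d_i\}.$$
Let $\tilde\Omega$ have entries $\pi_e\beta_{ij}\beta_{ji}/d_i$ on core edges and zeros elsewhere. This is the matrix $\bar\Omega$ of [3, Theorem 2] for the scalar network with gains $\beta_{ij}$, edge variances $\|\tilde R_e\|$ and self information $w_i$. It is nonnegative and $D\tilde\Omega$ is symmetric, so
$$1-\rho(\tilde\Omega)=\min_{\xi\ne0}\frac{\sum_iw_i\xi_i^2+\sum_e\pi_e(\beta_{ij}\xi_i-\beta_{ji}\xi_j)^2}{D[\xi]}>0.\tag{16}$$

We can now state the main theorem.

**Theorem 1.** *Under Assumptions 1 and 2, Algorithm 1 has the following properties in every dimension $m$.*

- *(a) If Assumption 3 holds, there is $r<1$ such that, for every $z$ and some constant $c$ depending on the network and on $z$,*
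$$|\hat x_i(t)-x_i^\star|\le c\,r^t\qquad\text{for all }i\in\mathcal V,\ t\ge0.\tag{17}$$
- *(b) Let $\mathcal S$ be a set of positive definite matrices, and consider all relative networks whose covariances are positive multiples of members of $\mathcal S$. The algorithm converges to $x^\star$ on all of them, for all $z$, if and only if $\mathcal S$ is compatible. Otherwise it diverges on one with 16 nodes.*
- *(c) The conclusion of (a) holds for every $\kappa$-network with $\kappa\le3$. Conversely, let $R\succ0$ have condition number above 3. Then the algorithm diverges on a relative network whose covariances are scaled and rotated copies of $R$.*
- *(d) For a cyclic $\kappa$-network with $\kappa<3$, inequality (17) holds with*
$$r=1-\frac{3-\kappa}{100}\big(1-\rho(\tilde\Omega)\big).$$

**Proof.** (a) By Lemma 1(iii), it suffices to prove $\rho(Q)<1$. We work on the core and may assume that it has an edge. By Lemma 2(ii) and induction in (2), every $P_{j\to i}(t)$ lies in $\bar{\mathcal K}\cup\{0\}$. The limits on the core therefore lie in the saturated compatible set $\bar{\mathcal K}$.

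At node $i$, take the list of incoming limits $P_{j\to i}$, and append $W_i$ if $i$ is an anchor. This list has at least two entries, since every leaf of the core is an anchor. Form the matrices (8), and delete the block row and column of $W_i$ if present. Call the results $\Pi^{(i)},F^{(i)},L^{(i)},K^{(i)}$. By Lemma 3(i), $L^{(i)}$ and $K^{(i)}$ are positive semidefinite, and they are positive definite at anchors.

The diagonal blocks of $\Pi^{(i)}$ are $\Pi_{ij}=P_{j\to i}:C_{i\to j}$. By (1) and (2),
$$\Pi_{ij}^{-1}=\Gamma_{ij}^{-1}+T_{ij}C_{j\to i}^{-1}T_{ij}^T+C_{i\to j}^{-1}.$$
Hence
$$\Pi_{ij}=B_{ij}^T\tilde R_e^{-1}B_{ij},\qquad \Pi_{ji}=T_{ij}^T\Pi_{ij}T_{ij}.\tag{18}$$

Let $Qa=\lambda a$, with $a\ne0$ complex and $\lambda\ne0$. Put $b_{ij}=(\lambda/|\lambda|)T_{ij}a_{i\to j}$. Let $a^{(i)}$ and $b^{(i)}$ stack the vectors $a_{j\to i}$ and $b_{ij}$ over the neighbours $j$ of $i$. By (3),
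$$C_{i\to j}^{-1}\sum_{l\ne j}P_{l\to i}a_{l\to i}=|\lambda|\,b_{ij}.$$
Multiplying by $\Pi_{ij}=P_{j\to i}(P_{j\to i}+C_{i\to j})^{-1}C_{i\to j}$ gives $F^{(i)}a^{(i)}=|\lambda|\,\Pi^{(i)}b^{(i)}$. By (18),
$$E=\sum_i\Pi^{(i)}[a^{(i)}]=\sum_i\Pi^{(i)}[b^{(i)}]>0.$$
At each node we have the identity $L[a+b]+K[a-b]=2\Pi[a]+2\Pi[b]-4\,\mathrm{Re}\,b^*Fa$. Summing over the nodes yields
$$4(1-|\lambda|)E=\sum_i\Big(L^{(i)}[a^{(i)}+b^{(i)}]+K^{(i)}[a^{(i)}-b^{(i)}]\Big).\tag{19}$$

Suppose $|\lambda|\ge1$. Then every term on the right of (19) vanishes, so $a^{(i)}=b^{(i)}=0$ at each anchor. Whenever $a^{(i)}=b^{(i)}=0$ and $j$ is a neighbour of $i$, we have $a_{j\to i}=a_{i\to j}=0$. The null vectors $a^{(j)}+b^{(j)}$ of $L^{(j)}$ and $a^{(j)}-b^{(j)}$ of $K^{(j)}$ then have a zero block, so both vanish by Lemma 3(i). Connectivity gives $a=0$, a contradiction. Thus $\rho(Q)<1$.

(b) In a relative network, $T_{ij}=I$, $\Gamma_{ij}=R_e^{-1}$, and $W_i=R_i^{-1}$ at anchors. If $\mathcal S$ is compatible, Lemma 2(i) shows that Assumption 3 holds with $\mathcal K=\{\theta R^{-1}:\theta>0,\ R\in\mathcal S\}$, and (a) applies. Otherwise Lemma 4 applies.

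(c) In a $\kappa$-network, $\Gamma_{ij}\in\mathcal K_\kappa$ and each $T_{ij}$ is a multiple of an orthogonal matrix. For $\kappa\le3$, Lemma 2(iii) gives Assumption 3 with $\mathcal K=\mathcal K_\kappa$. The converse follows from Lemmas 2(iv) and 4.

(d) We continue from (19) with $\bar{\mathcal K}=\mathcal K_\kappa$. The matrix $\tilde R_e$ lies in $\mathcal K_\kappa$, so (18) gives
$$P_{j\to i}\succeq\Pi_{ij}\succeq\pi_e\beta_{ij}^2I,\qquad \Pi_{ij}\preceq\kappa\pi_e\beta_{ij}^2I.$$
Define $\nu_e\ge0$ and $Y$ by
$$\nu_e^2=2\big(\beta_{ij}^2|a_{j\to i}|^2+\beta_{ji}^2|a_{i\to j}|^2\big),\qquad Y=\sum_e\pi_e\nu_e^2.$$
Then $E\le\kappa Y/2$.

By Lemma 3(ii), the $i$th term in (19) is at least
$$\gamma\Big(L^{(i)}[a^{(i)}+b^{(i)}]+L^{(i)}[\sigma(a^{(i)}-b^{(i)})]\Big)$$
for suitable signs $\sigma$. Write both forms as in (9), with a zero block for $W_i$. Stack the two minimisers into one vector of $\mathbb C^{2m}$, and let $\xi_i$ be its norm. The stacked $j$th blocks, $\mathrm{col}\{a_{j\to i}+b_{ij},\,\sigma_j(a_{j\to i}-b_{ij})\}$, have norm $\nu_e/\beta_{ij}$. The reverse triangle inequality and then the Cauchy–Schwarz inequality give
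$$\begin{aligned}
\frac{4(1-|\lambda|)E}{\gamma}&\ge\sum_i\Big(w_i\xi_i^2+\sum_j\pi_e(\nu_e-\beta_{ij}\xi_i)^2\Big)\\
&=2Y+D[\xi]-2\sum_e\pi_e\nu_e(\beta_{ij}\xi_i+\beta_{ji}\xi_j)\\
&\ge2Y+D[\xi]-2\sqrt{Y\,(1+\rho(\tilde\Omega))\,D[\xi]}\\
&\ge\big(1-\rho(\tilde\Omega)\big)Y.
\end{aligned}$$
The third line uses $\sum_e\pi_e(\beta_{ij}\xi_i+\beta_{ji}\xi_j)^2\le(D+D\tilde\Omega)[\xi]\le(1+\rho(\tilde\Omega))D[\xi]$. Therefore
$$\rho(Q)\le1-\frac{\gamma}{2\kappa}\big(1-\rho(\tilde\Omega)\big).$$
For $1\le\kappa<3$,
$$\cos3\phi=\frac{2\sqrt\kappa}{\kappa+1}\cdot\frac{3\kappa-1}{(\kappa+1)^2}\,(3-\kappa)\ge\frac{\sqrt3}{2}\cdot\frac12\,(3-\kappa).$$
Hence $\gamma/(2\kappa)\ge\cos(3\phi)/42>(3-\kappa)/100$, and Lemma 1(iii) completes the proof. ∎

**Remark 2.** Identity (19) is an energy balance for waves scattered at the nodes, in the spirit of the passivity arguments for wave digital filters [17]. The test in [10] also bounds a norm node by node, but it weights each message by $C_{i\to j}$. The weight (18) is the same in both directions of an edge, and this is what reduces stability to the sign of $K$.

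**Remark 3.** The matrix $\tilde\Omega$ depends on the limiting information matrices, but it can often be bounded from the data. Consider a relative network in which all degrees are at least 3 and all covariances satisfy $I\preceq R\preceq\kappa I$, with $\kappa<3$. Induction in (2) gives $P_{i\to j}(t)\succeq I/(2\kappa)$ and $C_{i\to j}(t)\succeq I/\kappa$. Thus all $\pi_e$ and all nonzero $w_i$ lie in $[1/(3\kappa),1]$. By (16), inequality (17) then holds with
$$r=1-\frac{3-\kappa}{300\kappa}\big(1-\rho(\bar\Omega)\big).$$
Here $\rho(\bar\Omega)$ is the rate bound of [3] for the scalar relative network with the same graph, the same anchors and unit variances. In this case the scalar bound on the gap $1-r$ survives in every dimension, up to a factor depending only on $\kappa$. We have not optimised the constants, and for $m=1$ we do not claim that (d) improves on the bound in [3].

## 4 Example

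Take $m=2$ and three sensor types with covariances
$$R_1=\begin{bmatrix}2&1\\1&2\end{bmatrix},\qquad R_2=\begin{bmatrix}\mu&0\\0&1\end{bmatrix},\qquad R_3=\begin{bmatrix}2&-1\\-1&2\end{bmatrix},\qquad \mu>0.$$
Then
$$R_1R_2^{-1}R_3=\begin{bmatrix}4/\mu-1&2-2/\mu\\2/\mu-2&4-1/\mu\end{bmatrix},$$
whose symmetric part is $\mathrm{diag}(4/\mu-1,\,4-1/\mu)$. A triple with a repeated matrix is always compatible. By Theorem 1(b), Algorithm 1 converges on all relative networks built from multiples of these covariances exactly when $1/4\le\mu\le4$. So compatibility can hold beyond condition number 3. For $\mu\ne1$ the product above is not symmetric, so no change of basis diagonalises all three covariances.

Now let $\mu=4$ and take the complete graph on four nodes. Give its three perfect matchings the covariances $R_1$, $R_2/2$ and $R_3$, and place one anchor with covariance $R_1/\delta$. Theorem 1 guarantees convergence for every $\delta>0$.

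The standing assumption of [10] fails here, because it requires $\frac43I\succ\mathrm{diag}(\frac12,2)$ at the other three nodes. Block walk-summability, in the sense that the matrix with off-diagonal entries $\|\Psi_{ii}^{-1/2}\Psi_{ij}\Psi_{jj}^{-1/2}\|$ and zero diagonal has spectral radius below 1, fails for small $\delta$. Indeed, $\Psi_{ii}\to\mathrm{diag}(\frac{11}6,\frac{10}3)$ as $\delta\to0$, and every limiting row sum of that matrix is at least $\frac4{11}+\frac35+\frac4{11}>1$.

## 5 Conclusion

For relative vector measurements with at least one anchor, we have characterised the families of noise shapes for which the distributed WLS algorithm converges on all connected graphs and at all noise levels. They are exactly the compatible families. The convergence conjectured in [3] holds for all $\kappa$-networks with $\kappa\le3$, and it can fail for every $\kappa>3$ once $m\ge2$. The necessity statement concerns the whole class of networks, so a particular network with incompatible covariances may still converge. Rank-deficient measurements and asynchronous updates are not covered by our analysis.
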